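# BEYOND THE CERTIFICATE MARGIN: A CONDITIONAL STATISTICAL–COMPUTATIONAL GAP FOR PLAYER REGRET IN MATCHING MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how far the certificate margin $\Delta$ of two-sided matching bandits can be enlarged, and at what cost. The objective is aggregate player regret against the lowest weakly stable payoffs; no guarantee is sought for arms. The largest margin that permits commitment on a confidence box is a *safety margin* $\Gamma\ge\Delta$, which can stay constant as $\Delta\to0$. With $N\ge4$ players, $K\ge N$ arms and small $h$, the optimal asymptotic regret on markets with $\Gamma\ge h$ is $\Theta(NK\log T/h^2)$, among policies with logarithmic player regret on every market. Total computation $100^N\mathrm{poly}(K,T)$ attains this rate.

Under the randomized Exponential Time Hypothesis, efficient policies cannot exploit $\Gamma$. Take $K=N$, $\Gamma\ge1/8$, means on a grid of inverse-polynomial width $h$, and a sufficiently long polynomial horizon. Regret $O(N^2\log T)$ is then attainable. Yet every polynomial-time policy incurs $\Omega(N^2\log T/h^2)$ for infinitely many $N$, with a constant that depends on the polynomial degrees. Without the grid, even time $2^{\epsilon N}$ leaves linear regret for infinitely many $N$.

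## 1 INTRODUCTION

A platform that matches participants with unknown preferences learns only from the pairs it forms. Its performance is commonly measured by the players' shortfall from their worst stable payoffs (Liu et al., 2020). Anonymous (2027) proves that the class-wise aggregate shortfall is $\Theta(\Psi(h)\log T)$, where

$$\Psi(h)=\frac{N^2}{h^2}+\frac{N(K-N)}{h}.$$

The scale $h$ is the certificate margin $\Delta$ if that is positive, and the preservation margin $\Delta_{\rm pres}$ otherwise. Their policy, ACTL, attains this core–tail law with polynomial work per round. We ask *whether these margins reflect what a learner must know, or only what it can compute*.

Both margins concern stability, but zero regret is a weaker requirement than stability. Suppose two players are nearly tied for an arm, and an unstable trade can give each of them her favorite arm. The platform can then ignore the near-tie. Call a matching *safe* for a set of markets if it has zero loss in all of them. The safety margin $\Gamma$ is the width of the largest box around the true market that has a safe matching.

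Replacing $\Delta$ by $\Gamma$ has two costs. The first is computational. To decide which player needs compensation, a policy must know what any resolution of the near-ties could do, and this question can encode satisfiability. A policy that cannot answer it must resolve the near-ties by sampling, and then pays the whole core term. The second cost is statistical: the tail term becomes quadratic in the inverse margin.

**Contributions.**

- **Computational lower bound.** Under the randomized Exponential Time Hypothesis, polynomial-time policies pay $\Omega(N^2\log T/h^2)$ on square markets where $O(N^2\log T)$ is attainable. This holds for $h=N^{-\alpha}$, long enough polynomial horizons, and infinitely many $N$. The gap can therefore be any polynomial in $N$ (Section 4.1).
- **Sharp statistical law.** Among policies with logarithmic player regret on every market, the class-wise rate for $\Gamma\ge h$ is $\Theta(NK\log T/h^2)$, for $N\ge4$ and $h\le1/128$ (Sections 4.2 and 5.3).
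- **Single-exponential learning.** Safe matchings can be found in time $100^N\mathrm{poly}(K)$. Under the same hypothesis, the exponent is optimal up to a constant factor (Sections 5.1–5.3).

## 2 RELATED WORK

**Margins in matching bandits.** Kong et al. (2025) treat ties using the minimum positive preference gap. Basu (2025) stops exploring at a super-stable matching, and Liu et al. (2026) do so under comparison feedback. Athanasopoulos et al. (2026) stop at a pervasive stable matching. All three stopping rules certify stability. Xu et al. (2026) study exact regret coefficients in serial dictatorships. The closest work is Anonymous (2027), from which we take the model, the probe in which a row player displaces a guard, and the use of a pilot to choose a branch.

**Computation with ties.** Many offline questions about ties and partial preferences are hard (Manlove et al., 2002; Rastegari et al., 2014). This does not by itself limit a learner, which can sample and then run Gale–Shapley. Kosoy & Pathak (2026) separate planning from learning in robust bandits. We know of no earlier computational regret lower bound for one-to-one stable matching. Miyazaki & Tamaki (2026) find a largest weakly stable matching in single-exponential time. Our search has a further quantifier, since it maximizes a worst stable payoff over a box of markets.

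**Borrowed techniques.** The reduction uses stable matchings as circuits (Subramanian, 1994), self-reduction from a selector (Selman, 1979), grouping of variables (Chen et al., 2006), and secret sharing in the style of Ishai et al. (2007). The search uses rotations (Irving & Leather, 1986), color coding (Alon et al., 1995), and the random-order counting method of Palmer & Pálvölgyi (2021), which follows Karlin et al. (2018).

Table 1: Aggregate player regret. The last row is conditional and refers to the range of Theorem 1(a).

| Work | Markets | Computation | Regret |
|---|---|---|---|
| Basu (2025) | strict, $\Delta\ge h$ | polynomial | $O(NK\log T/h^2)$, asymptotically |
| Anonymous (2027) | $\Delta\ge h$ | polynomial | $\Theta(\Psi(h)\log T)$, asymptotically |
| This paper | $\Gamma\ge h$ | $100^N\mathrm{poly}$ | $\Theta(NK\log T/h^2)$, asymptotically |
| This paper | $K=N$, $\Gamma\ge1/8$, grid $h$ | $100^N\mathrm{poly}$ | $O(N^2\log(NT))$ |
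| This paper | $K=N$, $\Gamma\ge1/8$, grid $h$ | polynomial | $\Theta(N^2\log T/h^2)$ |

## 3 SETTING

In each of $T$ rounds a policy chooses a *matching*, meaning an injection $M_t$ of the $N$ players into the $K\ge N$ arms. Each played edge $(i,a)$ returns two conditionally 1-sub-Gaussian rewards. Their means are $p_{ia}\in(0,1]$ for the player and $q_{ia}\in(0,1]$ for the arm. Arms prefer any player to being unmatched. A pair *blocks* if both members strictly prefer each other to their assignments, and a matching is *stable* if no pair blocks. Ties are allowed.

**Baselines and regret.** Let $\beta_i$ be player $i$'s lowest payoff over stable matchings. The *loss* of $M$ is $\sum_i(\beta_i-p_{i,M(i)})_+$, and $R(T)$ is the total loss over $T$ rounds. Let $\Pi$ be the class of policies with $\mathbb E_\nu R(T)=O_\nu(\log T)$ on every market $\nu$.

We use two standard facts (Gusfield & Irving, 1989). A matching is stable exactly when it is stable under some tie-breaking. In a strict market, all stable matchings use the same arms, and arm-proposing deferred acceptance returns the one that is best for every arm and worst for every player.

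**Margins.** The certificate margin $\Delta$ is the largest $h\le1$ for which some matching has every other pair rejected, with gap at least $h$, by the player or by a matched arm. The preservation margin $\Delta_{\rm pres}$ is the largest $h\le1$ for which every unstable matching has a blocking pair whose player, and whose arm if matched, gain at least $h$.

Let $\mathcal B(\nu,\varepsilon)$ be the open box of markets whose means are all within less than $\varepsilon$ of those of $\nu$. Means inside a box may be arbitrary reals.

**Definition 1 (Safety margin).** *An edge $(i,a)$ is* unsafe *for a box if $p_{ia}<\beta_i$ in some market of the box. A matching is* safe *if it has no unsafe edge. The safety margin is*

$$\Gamma(\nu)=\sup\bigl(\{0\}\cup\{h\in(0,1]:\ \mathcal B(\nu,h/2)\text{ has a safe matching}\}\bigr).$$

**Proposition 1 (Largest margin for commitment).** *Always $\Gamma\ge\Delta$. Suppose $\Gamma(\nu)<h\le1$ and rewards are independent unit-variance Gaussians. Then every procedure that observes $t$ rounds and names a matching has, on some market of $\mathcal B(\nu,h/2)$, probability at least $(NK)^{-2}e^{-Nth^2/2}$ of naming one with positive loss.*

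**Example 1 (A near-tie that need not be resolved).** Let $0<\delta\le1/8$. Means are in eighths, and unlisted entries equal 1.

| Player | Means | Arm | Means |
|---|---|---|---|
| $u$ | $a_1$: 6, $a_2$: 4 | $a_1$ | $u$: $4+8\delta$, $w$: 4 |
| $w$ | $a_3$: 6, $a_1$: 4, $a_2$: 2 | $a_2$ | $w$: 6, $u$: 5, $v$: 4 |
| $f$ | $a_2$: 6, $a_3$: 4 | $a_3$ | $f$: 6 |
| $v$ | $a_2$: 6, $a_4$: 4 | $a_4$ | $v$: 6 |

The unique stable matching is $W=\{ua_1,wa_2,fa_3,va_4\}$, and $\Delta=\Delta_{\rm pres}=\delta$. Consider any market that keeps all strict comparisons except possibly that of $a_1$ between $u$ and $w$. Either $W$ is stable there, or $W$ with $u$ and $w$ exchanged is stable. In both cases $\beta_v\le p_{va_4}$. The matching $\{ua_1,wa_3,fa_2,va_4\}$ gives the other three players their favorite arms, so it has zero loss. Hence $\Gamma\ge1/8$.

**Computational model.** A policy is a single randomized algorithm with input $N,K,T$. Its running time is its worst-case total over all rounds. For real-valued rewards, our upper bounds count an arithmetic operation on rewards as one step.

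We use the randomized Exponential Time Hypothesis in its sparse form (Impagliazzo et al., 2001).

**Hypothesis (rETH).** *There is $\delta_0>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with at most $n_0$ variables and $n_0$ clauses in time $O(2^{\delta_0n_0})$.*

## 4 LOWER BOUND

### 4.1 Bounded Computation

For $h\le1/8$ a power of $1/2$, let $\mathcal E(N,h)$ contain the Bernoulli markets with $K=N$, $\Gamma\ge1/8$, and all means multiples of $h$. On this class, the margin that governs ACTL is at least $h$.

**Theorem 1 (Computational lower bound).** *Assume rETH.*

*(a) Fix integers $\alpha\ge1$ and $\tau\ge2\alpha+3$, and put $h=N^{-\alpha}$ and $T=N^\tau$. For every policy with running time polynomial in $N$ and $T$, there is $c>0$ such that, for infinitely many powers of two $N$,*

$$\max_{\nu\in\mathcal E(N,h)}\mathbb E_\nu R(T)\ \ge\ c\,\frac{N^2}{h^2}\log T.$$

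*The constant $c$ depends only on $\tau$, $\delta_0$ and the degree of the running time.*

*(b) There is $\epsilon>0$ with the following property. Let $T=T(N)\le2^{\epsilon N}$ be computable in time polynomial in $N$, and let a policy run in time $O(2^{\epsilon N})$ at this horizon. Then for infinitely many $N$, some Bernoulli market with $K=N$ and $\Gamma\ge1/8$ has $\mathbb ER(T)\ge T/30000$.*

**Two claimants, one compensation.** The market encodes two formulas, and each has a *claimant*. A suitable resolution of the near-ties raises a claimant's baseline exactly when her formula is satisfiable. Unstable trades can compensate every other player, but only one of the two claimants. If exactly one formula is satisfiable, compensating its claimant is safe.

**Hiding the solution.** Each sample of a near-tied edge has constant cost. Secret sharing spreads the edges that encode a solution uniformly over $\Theta(N^2)$ positions, so the policy cannot concentrate its samples on them.

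**From regret to satisfiability.** A policy with small regret cannot detect those edges. It must therefore compensate the right claimant even when no solution is planted. That market can be simulated without knowing a solution. Appendices A and B.1 give the proof.

### 4.2 Unbounded Computation

**Theorem 2 (Quadratic tail).** *There is a universal $c>0$ such that, for $K\ge N\ge4$ and $0<h\le1/128$, every policy in $\Pi$ satisfies*

$$\sup_{\nu:\,\Gamma(\nu)\ge h}\ \limsup_{T\to\infty}\frac{\mathbb E_\nu R(T)}{\log T}\ \ge\ c\,\frac{NK}{h^2}.$$

In the core–tail law, an outside arm needs many samples only if it is nearly as good as the player's stable partner, so those samples are cheap. A safe matching must also cover markets in which the player falls to a worse arm. Outside arms near that lower level need many samples, each at constant loss (Appendix B.2).

## 5 UPPER BOUND

### 5.1 Explore Until Safe

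**Proposition 2 (Finding unsafe edges).** *Given a box and $\eta\in(0,1/2]$, a randomized algorithm marks a set of edges in time $100^N\mathrm{poly}(K)\log(1/\eta)$. Every marked edge is unsafe. With probability at least $1-\eta$, every unsafe edge is marked.*

Let SEARCH run this algorithm with $\eta=(T+1)^{-2}$ and return a matching of unmarked edges, if there is one. SEARCH always returns a matching when a safe one exists. It returns an unsafe matching with probability at most $T^{-2}$.

**Algorithm 1** Explore Until Safe (EUS)

1. Put $\lambda=\log(4NKT^2)$. For $k=1,2,\dots$, repeat steps 2–4 with $\varepsilon_k=2^{-k}$.
2. Play each of the $K$ cyclic matchings $\lceil2\lambda/\varepsilon_k^2\rceil$ times.
3. Form empirical means $\hat\nu_k$ from this phase, and run SEARCH on $\mathcal B(\hat\nu_k,\varepsilon_k)$.
4. If a matching is returned, play it in all remaining rounds.

All steps stop at round $T$.

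### 5.2 Regret Guarantees

**Theorem 3 (Upper bound).** *There is a universal $C$ such that, whenever $\Gamma>0$, EUS satisfies*

$$\mathbb ER(T)\le C\,\frac{NK\log(eKT)}{\Gamma^2}\qquad\text{for all }T.$$

*Its running time is $100^N\mathrm{poly}(K,\log T)+O(NT)$. A combination of EUS and ACTL belongs to $\Pi$, runs in time $100^N\mathrm{poly}(K,T)$, and has $\limsup_T\mathbb ER(T)/\log T\le CNK/\Gamma^2$ whenever $\Gamma>0$. Neither policy is told $\Gamma$.*

Appendix C proves both results.

### 5.3 Matching the Lower Bounds

For $K\ge N\ge4$ and $0<h\le1/128$, Theorems 2 and 3 give, unconditionally,

$$\inf_{\pi\in\Pi}\ \sup_{\nu:\,\Gamma(\nu)\ge h}\ \limsup_{T\to\infty}\frac{\mathbb E_\nu R(T)}{\log T}=\Theta\Bigl(\frac{NK}{h^2}\Bigr).$$

Theorem 1(a) is also tight. Sample each edge $\lceil8h^{-2}\log(4N^2T)\rceil$ times, round the estimates to the grid, and play a Gale–Shapley matching. The rounded market is correct with probability at least $1-1/T$. In the range of Theorem 1(a), this polynomial-time policy therefore has regret $O(N^2\log T/h^2)$, whereas EUS has $O(N^2\log T)$.

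Finally, Theorems 1(b) and 3 show that under rETH the exponent of the computation needed to exploit a constant safety margin is linear in $N$.

## 6 CONCLUSION

For player regret, the certificate margin can be enlarged to the safety margin. Doing so gives up the linear tail and, under rETH, requires exponential computation. The core term $N^2\log T/h^2$ thus remains the exact order for efficient policies on a class of markets that is statistically much easier.

The results have limits. Safe matchings may be unstable and may harm arms, so EUS does not keep ACTL's guarantee for arms. Theorem 1 concerns square markets with ties, and horizons bounded in terms of $N$. Whether a similar gap holds when the arms' regret is also counted is left open.

## A COMPLETE COMPUTATIONAL LOWER-BOUND CONSTRUCTION

### A.1 Constraint systems with uniform marginals

A constraint system has variables with finite domains, and constraints given by lists of allowed tuples. Call each variable and each constraint a *slot*. The *items* of a variable are its (variable, value) pairs. The items of a constraint are its allowed tuples, viewed as sequences of such pairs. A solution selects one item in each slot.

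**Lemma 1 (Uniform marginals).** *Let $\varphi$ be a nonempty 3-CNF formula with at most $n$ variables and $n$ clauses. Let $1\le k\le n$, and put*

$$L=2^{10\lceil n/k\rceil},\qquad \bar r=\min\{12n,\,20k^3\}.$$

*In time $\mathrm{poly}(n,L)$ one can build a constraint system that is solvable exactly when $\varphi$ is satisfiable, such that:*

1. *there are at most $\bar r$ slots, each constraint has at most 11 variables, and each variable occurs in a constraint;*
2. *the number of items in each slot divides $L$;*
3. *if the system is solvable, some distribution on solutions selects a uniform item in every slot.*

*Proof.* Put $b=\lceil n/k\rceil$. Split the variables that occur in $\varphi$ into at most $k$ blocks of size at most $b$. Classify the clauses by the set of blocks they touch, and split each class into groups of at most $b$ clauses. This gives at most $\min\{n,k^3+k\}$ groups.

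For a group $G$, let $Q_G(\xi)\in\mathbb F_2^G$ indicate the clauses violated by the assignment $\xi$. Each coordinate is a polynomial of degree at most three. Substitute $\xi=\sum_{j\in\mathbb Z_4}\xi^j$. Every monomial omits one of the four shares, so $Q_G=\sum_jQ_G^j$ with $Q_G^j$ independent of $\xi^j$.

The system has a variable for each share of each block, and variables $\omega_G^j\in\mathbb F_2^G$. Its constraints are

$$\omega_G^{j+1}=\omega_G^j+Q_G^j\qquad(j\in\mathbb Z_4).$$

The scope of such a constraint is the two $\omega$ variables and the three shares other than $j$ of each block touched by $G$. There are four slots per block and eight per group, which gives property 1. An allowed tuple is a free choice of those shares and of $\omega_G^j$. This is at most $10b$ bits, which gives property 2.

Summing over $j$ shows that a solution has $Q_G(\xi)=0$ for all $G$. Conversely, fix a satisfying $\xi$. Draw uniform shares with sum $\xi$ and independent uniform $\omega_G^0$, and let the constraints determine the rest. Any three shares are jointly uniform, and each $\omega_G^j$ is uniform and independent of the shares. This gives property 3. □

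### A.2 Reward tables

Take two formulas $\varphi_0,\varphi_1$ with the same parameters $n,k$. Build one *side* of the market from each of their constraint systems. Every player owns one arm, her *home*, and there are no other arms. A player is *away* if she does not hold her home.

Suppose a side's system has $s$ variables and $m$ constraints, and put $r=s+m$. The side has the following players. Some of them have *wishes*, which are arms they prefer to home.

- Each slot has $L$ **guards**. Their homes form the slot's *pool*.
- Each slot has $L$ **rows**, divided equally among its items. They wish for the arms of its pool.
- Each tuple item $e=(e_1,\dots,e_d)$ has **forwarders** $f_{e,0},\dots,f_{e,d}$. The first wishes for the homes of the rows of $e$. For $t\ge1$, $f_{e,t}$ wishes for the home of $f_{e,t-1}$, which is called a *gate* of $e_t$.
- Each (variable, value) item has an **absorber**. She wishes for its gates and for the homes of its rows. The latter are her *first wishes*.
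- Each constraint has a **collector**, who wishes for the homes of the last forwarders of its tuples. The $m$ collectors' homes are the *seats*.
- There are $m-1$ **seniors** and one **claimant**. They wish for the seats.
- There are $r$ **fillers**. Their homes form the *buffer*.

All these players except guards and fillers are *movers*. Each mover has a private **twin**, except that the two claimants share one twin.

A side has at most $2rL+12rL+3r\le17rL$ players before twins are added. The total is thus at most $68\bar rL$. Reach any $N\ge68\bar rL$ by adding padding players with their homes.

The *null market* $\nu_0$ has the following means, in eighths. References to guards, seats and buffer arms are within one side.

| Player | Means (unlisted arms: 1) |
|---|---|
| mover | twin's home 5, first wishes 4, other wishes 3, home 2 |
| guard | home 4, buffer 3, seats 2 |
| twin | homes of her one or two movers 5, own home 2 |
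| filler or padding | home 2 |

| Arm | Means (unlisted non-twins: 2; unlisted twins: 1) |
|---|---|
| mover's home | owner 6, priority players 4, others who wish for it 3 |
| pool arm | owner $4+8h$, rows of its slot 4 |
| buffer arm | guards 6, owner 5 |
| twin's or padding home | owner 6 |

The *priority players* of a gate are its absorber alone. Those of a seat are the seniors and the guards. Other arms have none.

A *planted market* is specified by a solution on one side. In each slot of that side, choose one row of the selected item and one pool arm. Raise that arm's mean for that row from $1/2$ to $1/2+2h$.

### A.3 Structure and charging

Call a market *conforming* if it keeps every strict comparison of $\nu_0$, except possibly those made by a pool arm between its owner and the rows of its slot. Every market at distance less than $1/16$ from the null market or from a planted market is conforming.

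The *inner market* is obtained by deleting the twins and their homes. A mover's home ranks her first. In every stable matching of a conforming inner market, each mover therefore holds her home or a wish.

**Lemma 2 (Twins do not affect baselines).** *In a conforming market, a twin's baseline is her mean at home. Every other player's baseline equals her baseline in the inner market.*

*Proof.* Fix a tie-breaking and run arm-proposing deferred acceptance. Each twin's home proposes to its owner. Inner arms rank all inner players above all twins, and the inner market is square, so no inner arm reaches a twin. The output is the inner market's output together with the twins at home. Minimize over tie-breakings. □

**Lemma 3 (Soundness).** *If a side's system is unsolvable, its claimant is at home in every stable matching of a conforming inner market.*

*Proof.* Suppose she holds a seat. Every senior holds a seat, since otherwise that senior blocks with the claimant's seat. The seats are now full, so every collector is away. A guard who is neither at home nor in the buffer would also block with the claimant's seat. Hence at most $r$ guards of this side are away, and at most $r$ of its rows hold pool arms.

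Starting from a collector, pass to the owner of the arm she holds. That owner is also away, so this can be repeated. The resulting *trail* runs through $f_{e,d},\dots,f_{e,0}$ for some tuple $e$ of her constraint. It ends at a row who holds a pool arm.

Let $X$ be the set of (variable, value) items that occur in these $m$ tuples. Each item in $X$ has a gate held by a forwarder who does not own it. The item's absorber has priority there, so she cannot be at home. Her trail also ends at a row who holds a pool arm.

These $m+|X|$ trails have distinct starting points, and all their later players are forwarders or rows. They cannot merge, because each arm has one holder. Thus $m+|X|\le r$, that is, $|X|\le s$. Every variable occurs in a constraint, so $X$ contains exactly one value of each variable. These values form a solution, a contradiction. □

**Lemma 4 (Completeness).** *In a planted market, the claimant of the planted side has baseline $3/8$.*

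*Proof.* Take a stable matching of the inner market, and consider the planted side. Each unchosen pool arm and its guard are mutual first choices. Each chosen row is the first choice of her chosen arm, so she is away and holds that arm. Exactly $r$ guards are therefore away. All of them are in the buffer, since otherwise one blocks with a buffer arm that holds none of them.

The absorber of each selected (variable, value) item holds a first wish. Otherwise she blocks with the home of the chosen row. In particular, she holds no gate.

Let $e$ be a selected tuple. Then $f_{e,0}$ is away, since otherwise she blocks with the home of the chosen row. If $f_{e,t-1}$ is away, her home holds neither its owner nor its absorber, so $f_{e,t}$ is away too. In the same way the collector is away.

The seats consequently hold no collector of this side, none of its guards, and at most $m-1$ seniors. A claimant at home would block with a remaining seat. So she holds a seat, and Lemma 2 applies. □

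**Lemma 5 (Safety and charging).** *Suppose exactly one formula is satisfiable. Then the null market and all planted markets lie in $\mathcal E(N,h)$. Let $S$ count the plays of edges from a row to her slot's pool. Let $H_j$ count the rounds in which the claimant of side $j$ is at home. In the null market,*

$$8R(T)\ge S\qquad\text{and}\qquad 8R(T)\ge T-H_0-H_1.$$

*In a market planted on side $j$, $8R(T)\ge H_j$.*

*Proof.* Keep the guards, the fillers, the padding players and the claimant of the unsatisfiable side at home. Let every other mover exchange homes with her twin. Consider any conforming market. The twins exceed their baselines by Lemma 2. The claimant at home receives her baseline by Lemmas 2 and 3. Everyone else has her first choice. Hence $\Gamma\ge1/8$. All means are multiples of $h$.

In the null market, guards and their homes are mutual first choices. Every other home ranks its owner above all other non-guards. So every baseline is at least the player's mean at home.

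Each play counted by $S$ displaces its own guard, who loses at least $1/8$. If both claimants are away, one of their homes is held by a player other than their twin. She receives $1/8$ against a baseline of at least $2/8$. The last inequality follows from Lemma 4. □

## B PROOFS OF THE LOWER BOUNDS

We use the chain rule for adaptively sampled rewards, together with the data-processing bound

$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P,Q)+\log2.\tag{1}$$

### B.1 Proof of Theorem 1

**Lemma 6 (A good policy selects the satisfiable formula).** *Let $N\ge68\bar rL$, and suppose a policy has expected regret at most $\rho>0$ throughout $\mathcal E(N,h)$. Assume*

$$\Lambda:=\log\frac{T}{24\rho}\ge7,\qquad 880\,h^2\rho\le L^2\Lambda.\tag{2}$$

*Run the policy on the null market and output a side $j$ with the smaller $H_j$. If exactly one formula is satisfiable, its side is output with probability at least $3/4$.*

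*Proof.* Say side 0 is satisfiable. Draw a solution from Lemma 1(3). In each slot draw a uniform row of the selected item and a uniform pool arm. Each of the slot's $L^2$ row–pool edges is then chosen with probability $L^{-2}$.

For $h\le1/8$, one observation of a chosen edge has divergence

$$\mathrm{kl}(\tfrac12,\tfrac12+2h)=-\tfrac12\log(1-16h^2)\le11h^2.$$

Let $P_0$ be the law of the history in the null market. By averaging and Lemma 5, some planted market has a law $P_1$ with

$$\mathrm{KL}(P_0,P_1)\le\frac{11h^2\,\mathbb E_0S}{L^2}\le\frac{88h^2\rho}{L^2}\le\frac\Lambda{10}.$$

Let $E=\{H_0\ge T/3\}$. Lemma 5 and Markov's inequality give $P_1(E)\le24\rho/T=e^{-\Lambda}$. By (1),

$$P_0(E)\le\frac1{10}+\frac{\log2}7\le\frac15.$$

They also give $P_0(H_0+H_1<2T/3)\le e^{-\Lambda}\le e^{-7}$. Outside these two events, $H_0<T/3<H_1$. □

**From selection to decision.** Let $\varphi$ have at most $n_0$ variables and clauses, and put $n=2n_0$. Fix its variables one at a time. At each step, apply Lemma 6 to the two formulas obtained by adding a unit clause for the next variable, and take the majority of $O(\log n)$ runs. Accept if the final assignment satisfies $\varphi$.

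If exactly one extension is satisfiable, it is chosen with high probability. If both are, either choice is correct. An unsatisfiable formula is never accepted. Thus $O(n\log n)$ simulations decide satisfiability with bounded error. The null market is built without a solution, and its dyadic Bernoulli rewards can be sampled exactly.

**Part (a).** Building the market and simulating $N^\tau$ rounds takes time $O(N^A)$, where $A$ depends only on $\tau$ and the policy's degree. Fix an integer $k>20A/\delta_0$. For large $n$ we have $\bar r=20k^3$. Let $N$ be the least power of two that is at least $68\bar rL$. Then

$$L\ge\frac N{136\bar r},\qquad N=O(2^{20n_0/k}),$$

so the decision procedure runs in time $O(2^{\delta_0n_0})$.

Put $c=1/(1760\,\tau\,(136\bar r)^2)$ and $\rho=cN^2h^{-2}\log T$. Since $\tau\ge2\alpha+3$, we have $\Lambda\ge\frac12\log N\ge7$ for large $N$. Also

$$880h^2\rho=\frac{N^2\log N}{2(136\bar r)^2}\le L^2\Lambda,$$

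so (2) holds. If the regret were at most $\rho$ on $\mathcal E(N,h)$ for all large powers of two $N$, the procedure would contradict rETH.

**Part (b).** Take $k=n$, so that $L=2^{10}$ and $\bar r=12n$, and put $N=68\bar rL=O(n_0)$. Let $h$ be the largest power of $1/2$ that is at most $\min\{1/8,T^{-1/2}\}$. With $\rho=T/30000$ we have $\Lambda=\log1250>7$ and $880h^2\rho<1$, so (2) holds.

The decision procedure takes time $2^{\epsilon N}\mathrm{poly}(N)$. This is $O(2^{\delta_0n_0})$ for a small enough $\epsilon$ depending only on $\delta_0$. Hence the regret exceeds $\rho$ for infinitely many $N$. □

### B.2 Proof of Theorem 2

Theorem 1 of Anonymous (2027) gives, for $K\ge N\ge3$ and $0<d\le1/64$, a finite family of markets with $\Delta\ge d/2$. On this family every policy has worst-case expected regret at least $c\Psi(d)\log T$ for all large $T$. Take $d=2h$. Since $\Gamma\ge\Delta$ and the family is finite, this yields a coefficient $\Omega(N^2/h^2)$. It remains to prove $\Omega(N(K-N)/h^2)$ when $K>N$.

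Take $\lfloor N/4\rfloor$ copies of Example 1 with $\delta=h/\sqrt{K-N}$. Give each leftover player a private arm with mutual means $6/8$. Add $K-N$ outside arms, each worth $1/2-h$ to every copy of $u$. All other new means are $1/8$, and rewards are independent unit-variance Gaussians.

Throughout the box of radius $h/2$, each $u$ prefers her $a_2$ to all outside arms. The argument of Example 1 therefore gives $\Gamma\ge h$.

Fix a copy. In this base market $\beta_u=6/8$, $\beta_w\ge2/8$ and $\beta_f\ge4/8$, because $a_1,a_2,a_3$ rank these players first. If $v$ holds $a_2$, one of $u,w,f$ holds none of $a_1,a_2,a_3$, and she loses at least $1/8$.

For an outside arm $z$, define an alternative by raising $q_{wa_1}$ to $1/2+2\delta$ and $p_{uz}$ to $1/2+h$. We claim that $v$ holds $a_2$ in each of its stable matchings. Every player other than this $u$ is ranked first by an arm that she prefers to $z$, so only $u$ can hold $z$. If $v$ does not hold $a_2$, then $w$ or $u$ does. In the first case $(w,a_1)$ blocks, and in the second $(u,z)$ blocks. This proves the claim. In the alternative, $v$ thus loses at least $1/4$ whenever she does not hold $a_2$.

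Let $E$ be the event that $v$ holds $a_2$ in fewer than $T/2$ rounds. For a policy in $\Pi$, its probability is $1-o(1)$ in the base market and $O(\log T/T)$ in the alternative. Write $n_e$ for the expected number of plays of edge $e$ in the base market. By (1),

$$2\delta^2n_{wa_1}+2h^2n_{uz}\ge(1-o(1))\log T.$$

Let $D$ be the expected number of rounds in which $u$ does not hold $a_1$. Then $n_{wa_1}\le D$ and $\sum_zn_{uz}\le D$. Summing over $z$ gives

$$4h^2D\ge(1-o(1))(K-N)\log T.$$

Each such round costs $u$ at least $1/4$. Summing over the copies gives the coefficient $\lfloor N/4\rfloor(K-N)/(16h^2)$. □

### B.3 Proof of Proposition 1

If $\Delta>0$, a matching that attains it is stable throughout $\mathcal B(\nu,\Delta/2)$. Hence $\Gamma\ge\Delta$.

If $h>\Gamma(\nu)$, every matching contains an edge that is unsafe for $\mathcal B(\nu,h/2)$. So for some unsafe edge, the event $E$ that the output contains it has $P_\nu(E)\ge1/(NK)$. Let $\nu'$ be a market in the box in which this edge has positive loss. Each round observes $2N$ means, and each differs between the two markets by less than $h/2$. Cauchy–Schwarz gives

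$$P_\nu(E)^2\le P_{\nu'}(E)\,\mathbb E_{\nu'}\bigl[(dP_\nu/dP_{\nu'})^2\bigr]\le P_{\nu'}(E)\,e^{Nth^2/2}.\qquad\square$$

## C PROOF OF THE UPPER BOUNDS

Write the box as $p_{ia}\in(p^-_{ia},p^+_{ia})$ and $q_{ia}\in(q^-_{ia},q^+_{ia})$.

### C.1 Sampling cutoffs

A *cover* is a pair of vectors $(x_i)$ and $(y_a)$ with entries in $\mathbb R\cup\{-\infty\}$, such that every edge has $p^-_{ia}\le x_i$ or $q^-_{ia}\le y_a$. The next lemma adapts the random-order method of Palmer & Pálvölgyi (2021).

**Lemma 7 (Sampling a small cover).** *A randomized polynomial-time procedure always outputs a cover $(\hat x,\hat y)$. For every fixed cover $(x,y)$ with at most $N$ finite entries $y_a$, it has $\hat x\le x$ and $\hat y\le y$ with probability at least $9.11^{-N}$.*

*Proof.* Start from $\hat y\equiv-\infty$, and process the players in uniformly random order. For the $t$-th player $i$, call arm $a$ *live* if $q^-_{ia}>\hat y_a$. List the live arms by decreasing $p^-_{ia}$. Draw $k_t\ge0$ with

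$$\Pr(k_t=k)=\frac{t}{N+t}\Bigl(\frac N{N+t}\Bigr)^k.$$

Set $\hat y_a=q^-_{ia}$ for the first $k_t$ live arms, or for all of them if there are fewer. Set $\hat x_i$ to the value $p^-_{ia}$ of the next live arm, or to $-\infty$ if none remains. Since $\hat y$ only increases, the output is a cover.

Now fix $(x,y)$, and call an edge *active* if $p^-_{ia}>x_i$. Active edges have $q^-_{ia}\le y_a$, so they meet at most $N$ arms. At each step, the live active edges form a prefix of the list. Consider the run in which $k_t$ always equals the length $k_t^*$ of this prefix. In that run, $\hat y_a$ is the largest $q^-_{ia}$ among the active edges processed so far. The run ends with $\hat x\le x$ and $\hat y\le y$.

The number $k_t^*$ counts the arms at which the $t$-th player has the strictly largest active value among the first $t$ players. Given the set of these $t$ players, each arm has at most one such player. Hence $\mathbb Ek_t^*\le N/t$. By Jensen's inequality over the order, the negative logarithm of the probability of this run is at most

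$$\sum_{t=1}^N\Bigl[\log\Bigl(1+\frac Nt\Bigr)+\frac Nt\log\Bigl(1+\frac tN\Bigr)\Bigr]\le\log\binom{2N}N+N\int_0^1\frac{\log(1+z)}z\,dz\le N\Bigl(\log4+\frac{\pi^2}{12}\Bigr).$$

Finally, $4e^{\pi^2/12}<9.11$. □

### C.2 Witnesses for unsafe edges

Let $W$ be stable in a strict market. Let $\sigma(j)$ be player $j$'s favorite among the arms that prefer her to their assignment, if there is one. By stability she prefers $W(j)$ to $\sigma(j)$. The *chain* from $i$ is defined by $i_0=i$ and $i_{t+1}=W^{-1}(\sigma(i_t))$. It *ends* if some $\sigma(i_t)$ is undefined or unmatched. The following is the usual rotation argument.

**Lemma 8 (Chains).** *If the chain from $i$ ends, then $W(i)$ is her worst stable partner. If $W$ is player-pessimal, every chain ends.*

*Proof.* Let $W^-$ be player-pessimal, and suppose $W^-(j)\ne W(j)$. The arm $W^-(j)$ prefers $j$ to its partner in $W$. So $\sigma(j)$ exists, and $j$ likes it at least as much as $W^-(j)$. By stability of $W^-$, the arm $\sigma(j)$ has a partner there whom it likes at least as much as $j$. It is therefore matched in $W$ too, to a player whose partners in $W$ and $W^-$ differ. By induction, the chain from $j$ never ends.

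If a chain never ends, it contains a cycle. Move every player $j$ on the cycle to $\sigma(j)$. No arm becomes worse off. In a blocking pair $(j,a)$ of the new matching, $a$ would therefore prefer $j$ to its assignment in $W$. Then $j$ likes $a$ no more than $\sigma(j)$, and so no more than her new partner, a contradiction. The new matching is stable and worse for the players on the cycle. Hence $W$ is not player-pessimal. □

Fix a cover $(\hat x,\hat y)$. Call an edge $(j,b)$ *high* if $p^+_{jb}>\hat x_j$ and $q^+_{jb}>\hat y_b$. A *witness* for $(i,a)$ consists of a matching $W$ and distinct players $i_0=i,i_1,\dots,i_m$, where $m\ge0$. Put $b_t=W(i_t)$. Either $\hat x_{i_m}=-\infty$, or the witness also names an arm $b_{m+1}$ unmatched by $W$. The edges $(i_t,b_{t+1})$ are its *links*. We require:

- **(W1)** All edges of $W$ and all links are high, and $W$ matches every arm with finite $\hat y$.
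- **(W2)** Every link has $p^-_{i_tb_{t+1}}<p^+_{i_tb_t}$.
- **(W3)** For $1\le t\le m$, $q^-_{i_tb_t}<q^+_{i_{t-1}b_t}$.
- **(W4)** $a\ne b_0$ and $p^-_{ia}<p^+_{ib_0}$.

**Lemma 9 (Witnesses).** *If $(i,a)$ has a witness for some cover, it is unsafe. If it is unsafe, it has a witness for the cover of Lemma 7 with probability at least $9.11^{-N}$.*

*Proof.* Given a witness, we build a strict market in the box. Each participant meets at most one edge of $W$ and at most one link. By (W1)–(W3), the means on these edges can be chosen above the participant's cutoff so that:

- each player prefers her $W$-edge to her link;
- each arm prefers its link to its $W$-edge.

By (W4), we may also take $p_{ib_0}>p^-_{ia}$. Put all remaining means just above their lower endpoints, avoiding ties.

Consider an edge $(j,b)$ that is neither in $W$ nor a link. If $q^-_{jb}\le\hat y_b$, then $b$ is matched and prefers its partner to $j$. Otherwise $p^-_{jb}\le\hat x_j$, and $j$ prefers both her $W$-edge and her link, if she has one, to $b$.

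Hence $W$ is stable, and $\sigma(i_t)=b_{t+1}$ for every link. If $i_m$ has no link, then $\hat x_{i_m}=-\infty$, so $\sigma(i_m)$ is undefined. In either case the chain from $i$ ends. Lemma 8 gives $\beta_i=p_{ib_0}>p_{ia}$.

Conversely, suppose $\beta_i>p_{ia}$ in some market of the box. A small perturbation that breaks ties can only remove stable matchings, so we may assume that this market is strict. Let $W$ be its player-pessimal matching. Put $x_j=p_{j\sigma(j)}$, and let $y_b$ be arm $b$'s mean for its partner. Use $-\infty$ where these are undefined.

Every edge has $p_{jb}\le x_j$ or $q_{jb}\le y_b$. So $(x,y)$ is a cover with $N$ finite entries $y_b$. By Lemma 8 the chain from $i$ ends, and its players are therefore distinct. Whenever $\hat x\le x$ and $\hat y\le y$, the matching $W$ and this chain form a witness. Indeed, each required inequality holds at least weakly for the market's own means, which lie strictly inside their intervals. Now apply Lemma 7. □

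### C.3 Proof of Proposition 2

Fix $(i,a)$. In one trial, sample a cover and color the arms independently and uniformly with $N+1$ colors. Then look for a witness whose arms have distinct colors.

This is a dynamic program. Add the edges $(i_0,b_0),(i_0,b_1),(i_1,b_1),\dots$ in order, and then the remaining edges of $W$. The state records:

- the set of players used and the set of colors used;
- the number of arms with finite cutoff matched so far;
- the last edge added, whether it is a link, and whether the chain has ended.

Distinct colors guarantee distinct arms. The count enforces the second part of (W1). Every other condition involves one edge or two consecutive edges. A trial therefore takes time $4^N\mathrm{poly}(K)$.

A witness uses at most $N+1$ arms. They receive distinct colors with probability at least $(N+1)!/(N+1)^{N+1}\ge e^{-N-1}$. Run $\lceil9.11^Ne^{N+1}\log(NK/\eta)\rceil$ trials for each edge, and mark the edge if a witness is found. Lemma 9 and a union bound give both guarantees. The time bound follows from $4e\cdot9.11<100$. □

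### C.4 Proof of Theorem 3

**Finite-time bound.** In each phase, sub-Gaussian concentration and a union bound give $\nu\in\mathcal B(\hat\nu_k,\varepsilon_k)$ except with probability $4NKe^{-\lambda}=T^{-2}$. SEARCH errs with probability at most $T^{-2}$. There are at most $T$ phases, so these failures contribute at most $2N$ to the expected regret.

Outside the failures, a committed matching has zero loss. Also $\mathcal B(\hat\nu_k,\varepsilon_k)\subseteq\mathcal B(\nu,2\varepsilon_k)$. So EUS commits no later than the first phase with $4\varepsilon_k<\Gamma$, and that phase has $\varepsilon_k\ge\Gamma/8$. The phase lengths grow geometrically. Exploration therefore lasts $O(K\lambda/\Gamma^2)$ rounds, each with loss at most $N$. SEARCH is called $O(\log(eT))$ times, which gives the running time.

**Logarithmic regret on every market.** We use that ACTL belongs to $\Pi$ and takes polynomial work per round (Anonymous, 2027, Theorem 3 and Proposition 3).

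Put $\ell=\lceil\log(eT)\rceil$ and $\theta=\ell^{-1/4}$. Sample every edge $\ell$ times to obtain a pilot estimate $\bar\nu$, and run SEARCH on $\mathcal B(\bar\nu,2\theta)$. If it returns a matching, run the phases of EUS that have $\varepsilon_k\ge1/\ell$. If it returns none, or if those phases end without commitment, start ACTL afresh for the remaining rounds.

The pilot costs at most $NK\ell$. It is $\theta$-accurate except with probability $4NKe^{-\sqrt\ell/2}=o(\ell^{-3})$. The EUS phases last $O_{N,K}(\ell^3)$ rounds on every history. Wrong commitments cost at most $2N$ in expectation.

Suppose $\Gamma=0$. An accurate pilot has $\mathcal B(\nu,\theta)\subseteq\mathcal B(\bar\nu,2\theta)$, so the latter box has no safe matching. The EUS phases are then entered with probability $o(\ell^{-3})$, and the expected regret is $O_\nu(\log T)$.

Suppose $\Gamma>0$, and take $T$ so large that $6\theta<\Gamma$ and $1/\ell\le\Gamma/8$. An accurate pilot has $\mathcal B(\bar\nu,2\theta)\subseteq\mathcal B(\nu,3\theta)$, so SEARCH returns a matching. The truncated phases include the stopping phase found above. ACTL is therefore started with probability $o(1)$ and contributes $o(\log T)$. The remaining regret is at most $NK\ell+O(NK\lambda/\Gamma^2)$, as claimed. □
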